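\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\begin{document}
\title{\Large\bf Limits of Stabilization by Optimal Feedback in a Mean-Field Investment Problem with Multiple Defaults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
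\begin{minipage}{5.6in}
\noindent{\bf Abstract.} Gou, Huang, Wang and Kang studied a logarithmic investment problem for a linear mean-field stochastic differential equation with multiple defaults, and the stability of the optimal wealth, for a controller who observes nothing between defaults. We show that their mean square stabilization does not extend to informed controllers. We treat the discounted problem with constant coefficients, a positive mean-field term and finitely many bounded default times independent of the noise. For the uninformed controller, any given moment of order $p\ge1$ is stable once the discount rate is large. Let the return have drift $a$ and volatility $\sigma$, and let the controller observe, with any fixed delay, a Brownian motion having correlation $\gamma>0$ with the noise. We prove that, for every discount rate, no maximizing sequence has $p$-th moments growing uniformly at a rate below $pa+\frac12p(p-1)\gamma^2\sigma^2$. A single noisy Gaussian observation already gives this bound for $p=1$. Under full observation, if the discount rate exceeds the mean-field coefficient, the bound is attained and we find all moment exponents of order $p\ge0$. In that case the optimal wealth vanishes in finite time almost surely, although its mean has the exponential rate $a$.
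\end{minipage}
\end{center}

\section{Introduction}

Control problems whose dynamics change at default times are usually treated by progressive enlargement of filtration. Pham \cite{Pham} showed that they split into a backward sequence of problems, one for each interval between defaults. Gou, Huang, Wang and Kang \cite{GHWK} extended this method to mean-field stochastic differential equations with multiple defaults (MMFSDEs), where the mean-field term is a conditional expectation that is refreshed at each default. Their guiding example, written here with a discounted criterion, is the following.

\begin{prob}\label{P}
Let $a\in\mathbb{R}$, $\sigma,\delta,\rho,x_0>0$ and $\varepsilon_k>-1$. The wealth $X\ge0$ and the consumption $C\ge0$ satisfy
\begin{equation}\label{sde}
dX_t=(aX_t+\delta M_t-C_t)\,dt+\sigma X_t\,dB_t+\sum_{k=1}^n\varepsilon_kX_{t-}\,d\I_{\tau_k\le t},\qquad X_0=x_0,
\end{equation}
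where $M_t$ is the conditional mean of $X_t$ given the default history and the noise up to the latest default. Maximize
$$J=\E\int_0^\infty e^{-\rho t}\ln C_t\,dt.$$
\end{prob}

In \cite[Sections 4.3 and 5]{GHWK} one has $C=uX$, and the controller who chooses $u$ learns nothing about $B$ between defaults. The optimal $u$ is explicit, and conditions are given for the stability of the resulting wealth. Write
$$\Lambda_p=\lim_{t\to\infty}\frac1t\ln\E[X_t^p],\qquad \lambda_p(\sigma)=\frac12p(p-1)\sigma^2 .$$
In Problem \ref{P} this uninformed controller takes $u\equiv\rho$ and obtains
\begin{equation}\label{blind}
\Lambda_p=p(a-\rho)+\max\{p\delta,\lambda_p(\sigma)\},\qquad p\ge1 .
\end{equation}
So the optimal feedback is mean square stabilizing when $\rho$ is large.

The general framework of \cite{GHWK} allows better informed controllers, with delayed information as its example. One might expect the stabilization to persist for them. It does when $\delta=0$, since Merton's rule $u\equiv\rho$ \cite{Merton} is then optimal for any information. Optimal feedbacks also stabilize linear-quadratic mean-field systems under the usual stabilizability and positivity conditions \cite{HLY,SY}; see \cite{SYZ} for recent stabilizability criteria. The purpose of this paper is to prove that in Problem \ref{P} this expectation fails for every $\delta>0$, and to measure the failure.

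The closest earlier work on the mechanism is in economics. With $n=0$ and full observation, Problem \ref{P} is a planner's problem for a continuum of agents. D\'avila, Hong, Krusell and R\'{\i}os-Rull \cite{DHKR} and Nu\~no and Moll \cite{NM} studied such problems with labour income risk, using first-order conditions and numerical computation. The idea that the social value of capital keeps the consumption of the rich low, so that inequality may grow forever, comes from this literature. Concentration of wealth is also known in competitive models with unequal discount rates \cite{Becker} or without redistribution \cite{FF}, and in the uncontrolled exchange model of \cite{BM}. For a single household, square-root dissaving near the borrowing limit and arrival there in finite time are proved in \cite{AHLLM}. We know of no earlier determination of the moment exponents for such a planner, and of no corresponding lower bound under partial observation.

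Under Assumption \ref{A0} on the default times, our contributions are the following.
\begin{itemize}
\item[(i)] Suppose that, after the last default, the controller observes with delay $d\ge0$ a Brownian motion having correlation $\gamma\in(0,1]$ with $B$. For all $\rho,\delta>0$ and $p\ge1$, every maximizing sequence satisfies
$$\int_0^\infty e^{-(pa+\lambda_p(\gamma\sigma))t}\,\E[(X^j_t)^p]\,dt\longrightarrow\infty$$
(Theorem \ref{Tdelay}). The exponent does not depend on $\rho$, $\delta$ or $d$.
\item[(ii)] For $p=1$, one noisy Gaussian observation after the last default gives the same conclusion (Theorem \ref{Tone}).
\item[(iii)] Under full observation there is a unique optimum. If $\rho>\delta$, then $\Lambda_p=pa+\lambda_p(\sigma)$ for $p\ge\frac12$ and $\Lambda_p=pa-\sigma^2/8$ for $0\le p\le\frac12$. The wealth vanishes in finite time almost surely, while $e^{-at}M_t$ has a positive limit (Theorem \ref{Tfull}). In particular, (i) is sharp for $d=0$, $\gamma=1$, $\rho>\delta$. If $\rho\le\delta$, the optimum after the last default is explicit (Proposition \ref{Pexp}).
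\end{itemize}
For instance, let $a=0$, $\sigma=\rho=1$ and $0<\delta\le\frac12$. Then $\Lambda_2=-1$ for the uninformed optimum and $\Lambda_2=+1$ for the fully informed one, however small $\delta$ is.

Section 2 formulates the problem. Section 3 proves solvability and reduces the problem to its last stage. Sections 4 and 5 treat full and partial observation, and Section 6 concludes.

\section{Problem Formulation}

Let $B$ and $B^\perp$ be independent Brownian motions. The second one only serves as observation noise.

\begin{assumption}\label{A0}
The default times $0=\tau_0<\tau_1<\dots<\tau_n$, $n\ge0$, are independent of $(B,B^\perp)$, and $\tau:=\tau_n\le T_0$ for a constant $T_0$.
\end{assumption}

This assumption is in force throughout. Let $\F$ be the augmented filtration generated by $(B,B^\perp)$ and the default indicators. Let $\mathcal M_t$ be generated by the default indicators up to $t$ and by $(B,B^\perp)$ up to the last $\tau_k\le t$. We set $M_t=\E[X_t|\mathcal M_t]$, so that $M_t=\E[X_t|\F_\tau]$ on $\{t\ge\tau\}$. Integrands that agree $dt\otimes d\PP$-a.e.\ are identified, and inequalities between them are meant in this sense.

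\begin{defn}
A \emph{plan} is a pair $(X,C)$ of nonnegative adapted processes solving \eqref{sde}, with $C$ predictable and $\E X_t$ locally bounded. The problem with \emph{full observation} is to maximize $J$ over all plans.
\end{defn}

Under partial observation the controller does not know $X$. As in \cite{GHWK}, the control is then the ratio $u=C/X$.

\begin{defn}
A \emph{rate} is a predictable process $u\ge0$ with locally integrable paths. Fix a subfiltration $\mathcal S$ of $\F$ and a subfiltration $\OO$ of the filtration of $(B,B^\perp)$. Let $\OO^\tau$ be the copy of $\OO$ built from the increments of $(B,B^\perp)$ after $\tau$. The class $\mathcal U^{ad}$ consists of the rates that agree with an $\mathcal S$-predictable process up to $\tau$, and for which $(u_{\tau+t})_{t>0}$ is $(\F_\tau\vee\OO_t^\tau)$-predictable.
\end{defn}

In either problem, the \emph{gap} of a control is $g=\sup J-J$, the supremum being over its class. A sequence is \emph{maximizing} if its gaps tend to zero. The state is \emph{mean square exponentially stable} if $\E X_t^2\le K_0e^{-\alpha t}$ for some $K_0,\alpha>0$ and all $t$. We read $X_t^0$ as $\I_{X_t>0}$.

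\begin{remark}
In \cite{GHWK} the horizon $T$ is finite, utility carries a weight growing at a rate $\nu\ge0$, and stability is studied by continuing the optimal rate $1/k(t)$ beyond $T$. Since $\dot k=-\nu k-1$ and $k(T)=1$, this continuation has a pole by time $T+1$. We therefore take $\nu=-\rho<0$. Remark \ref{Rfin} shows that our lower bounds also apply to finite horizon optimizers as $T\to\infty$.
\end{remark}

The process $x_0e^{at}\prod_{1\le k\le n,\,\tau_k\le t}(1+\varepsilon_k)$ is $\mathcal M$-adapted and lies between two constant multiples of $e^{at}$. Dividing $X$ and $C$ by it changes $J$ by a constant. Hence, \emph{in all lemmas and proofs we take $a=\varepsilon_k=0$ and $x_0=1$}. Put
$$Z_t=e^{\sigma B_t-\sigma^2t/2},\qquad Z_{s,t}=Z_t/Z_s,\qquad m_t=\E X_t,\qquad V_s=\E\int_s^\infty e^{-\rho(t-s)}\ln C_t\,dt .$$
Then \eqref{sde} becomes
\begin{equation}\label{voc}
X_t=Z_t+\int_0^t(\delta M_v-C_v)Z_{v,t}\,dv .
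\end{equation}
The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They depend on the fixed parameters, but not on the control or on time.

\section{Solvability and Backward Induction}

\subsection{Solvability}

\begin{lemma}\label{Lbasic}
Every plan satisfies $\dot m=\delta m-\E C$. For $t\ge s$ and $p\ge1$,
\begin{equation}\label{mean}
m_t\le e^{\delta(t-s)}m_s,\qquad \int_s^\infty e^{-\delta(v-s)}\E C_v\,dv\le m_s,\qquad \|X_t\|_{L^p}\le e^{(\delta+(p-1)\sigma^2/2)t}.
\end{equation}
The moments of $\sup_{t\le T}X_t$ and the quantity $\E\int_0^\infty e^{-\rho t}(\ln^+C_t)^2dt$ are bounded uniformly over plans. Moreover,
\begin{equation}\label{Vup}
\rho V_s\le\ln(\rho m_s)+\delta/\rho-1 ,
\end{equation}
with equality if $C_t=\rho m_se^{(\delta-\rho)(t-s)}$ for $t\ge s$.
\end{lemma}

\begin{proof}
Taking expectations in \eqref{voc} gives the equation for $m$ and the first two bounds. Let $(\mathcal TX)_t=\delta\int_0^t\E[X_v|\mathcal M_v]Z_{v,t}dv$. Then $X\le Z+\mathcal TX$ and $\E(\mathcal T^jX)_t\to0$, so $X\le\sum_j\mathcal T^jZ$. Minkowski's inequality gives $\|(\mathcal T^jZ)_t\|_{L^p}\le e^{(p-1)\sigma^2t/2}(\delta t)^j/j!$, and the third bound follows. The supremum is handled by \eqref{voc} and H\"older's inequality. For small $\epsilon$ we have $(\ln^+C)^2\le K_\epsilon C^\epsilon$ and $\E\int_j^{j+1}C^\epsilon_t dt\le e^{\epsilon\delta(j+1)}$, which bounds the logarithmic term. Finally, for $m_s>0$ put $\bar C_t=\rho m_se^{(\delta-\rho)(t-s)}$ and integrate $\ln C\le\ln\bar C+C/\bar C-1$, using \eqref{mean}. This gives \eqref{Vup}. If $m_s=0$, then $C=0$ after $s$.
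\end{proof}

For a rate $u$, put $y_t=\exp(-\int_0^tu_vdv)$ and $\Gamma_{s,t}=Z_{s,t}y_t/y_s$. The state equation with $C=uX$ reads
\begin{equation}\label{rate}
X_t=X_s\Gamma_{s,t}+\delta\int_s^tM_v\Gamma_{v,t}\,dv .
\end{equation}
The same series shows that $u$ determines a unique plan, that $X_t\ge Z_ty_t>0$, and that decreasing $u$ increases $X$.

\begin{thm}\label{Texist}
The problem with full observation has a unique optimal plan.
\end{thm}

\begin{proof}
The plans form a convex set and $J$ is concave. Its supremum is finite, by \eqref{Vup} and the choice $u\equiv\rho$. Let $(X^j,C^j)$ be maximizing. Koml\'os' theorem \cite{Komlos} says that an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge a.e. By \eqref{mean}, this theorem and Mazur's lemma, we may pass to convex combinations such that $C^j\to C^\infty$ a.e., and $X^j\to X^\infty$ a.e.\ and in $L^2([0,T]\times\Omega)$ for all $T$. Then $M^j\to M^\infty$ in these spaces, and Fatou's lemma gives
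$$0\le X_t^\infty\le X_t:=Z_t+\int_0^t(\delta M^\infty_v-C^\infty_v)Z_{v,t}\,dv .$$
Thus $M\ge M^\infty$, and $(X,C^\infty+\delta(M-M^\infty))$ is a plan. It is optimal by Fatou's lemma, because $\ln^+C^j$ is uniformly integrable for $e^{-\rho t}dt\otimes d\PP$. Strict concavity makes $C$ unique, and $C$ determines $X$ by Gronwall's inequality.
\end{proof}

\subsection{Reduction to the Last Stage}

We call the normalized problem with $n=0$ the \emph{default-free problem}. The next lemma is the one step of the backward induction of \cite{GHWK,Pham} that we need.

\begin{lemma}\label{Lred}
Consider a plan, or a rate in $\mathcal U^{ad}$, with gap $g<\infty$. Then $X_\tau>0$ a.s. Given $\F_\tau$, the continuation $(X_{\tau+\cdot},C_{\tau+\cdot})/X_\tau$ is a control of the corresponding default-free problem. Its gap $g^\circ$ satisfies $\E g^\circ\le e^{\rho T_0}g$, and $\E\ln^-X_\tau\le K(1+g)$.
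\end{lemma}

\begin{proof}
The increments of the noise after $\tau$ are independent of $\F_\tau$, and $M_t=\E[X_t|\F_\tau]$ for $t\ge\tau$. Freezing the past therefore gives the default-free equation started from $X_\tau$. On $\{X_\tau=0\}$ we would have $C=0$ after $\tau$, so this event is null. If $J^\circ$ is the value of the continuation, then
$$J=\E\Big[\int_0^\tau e^{-\rho t}\ln C_t\,dt+e^{-\rho\tau}\rho^{-1}\ln X_\tau+e^{-\rho\tau}J^\circ\Big].$$
The positive parts of the three terms have bounded expectations, which gives the bound on $\ln^-X_\tau$. Replacing the continuation by a fixed, nearly optimal default-free control shows that $\E[e^{-\rho\tau}g^\circ]\le g$.
\end{proof}

In particular, the optimal wealth under full observation is $X_{\tau+t}=X_\tau X_t^\circ$, where $X^\circ$ is a copy of the default-free optimum, independent of $\F_\tau$. Since $\tau\le T_0$ and $0<\E X_\tau^p<\infty$, exponential bounds on the moments of $X^\circ$ pass to $X$ with the same rates.

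\begin{prop}\label{Pexp}
\emph{(i)} Among $\mathcal M$-adapted rates, $u\equiv\rho$ is the unique optimum. It satisfies \eqref{blind}, and $t^{-1}\ln X_t\to a+\delta-\rho$ a.s.

\emph{(ii)} Under full observation with $\rho\le\delta$, the optimum is $C=\rho M$ after $\tau$, and $\Lambda_p=pa+\max\{p(\delta-\rho),\lambda_p(\sigma)\}$ for $p\ge1$.
\end{prop}

\begin{proof}
For $b\ge0$ let $\Xi^b_t=Z_t+b\int_0^te^{bv}Z_{v,t}dv$. We have $\Xi^b\ge Z$ and $\E\Xi_t^b=e^{bt}$. By Minkowski's inequality, its $p$-th moment exponent is therefore $\max\{pb,\lambda_p(\sigma)\}$. If $b>0$, then $t^{-1}\ln\Xi^b_t\to b$ a.s., because $B_t/t\to0$.

(i) For an $\mathcal M$-adapted rate, $X=y\bar X$, where $\bar X$ is the wealth without consumption. It remains to maximize $\int_0^\infty e^{-\rho t}\ln(u_ty_t)dt$. Since $\int_0^\infty u_ty_tdt\le1$, Jensen's inequality shows that the only maximizer is $u_ty_t=\rho e^{-\rho t}$, that is, $u\equiv\rho$. The continuation after $\tau$ is $e^{-\rho t}\Xi^\delta_t$.

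(ii) The default-free plan $(\Xi_t^{\delta-\rho},\rho e^{(\delta-\rho)t})$ attains equality in \eqref{Vup} at $s=0$.
\end{proof}

\begin{remark}
By (i), the conditions $a-u-\sigma^2/2<0$ and $2\delta\le\sigma^2$ of \cite[Theorem 5.3]{GHWK} do not suffice for almost sure exponential stability under a constant rate $u$: take $a=u=\rho$. None of our proofs relies on the stability results of \cite{GHWK}.
\end{remark}

\section{Stability under Full Observation}

In this section $r:=\rho/\delta>1$. In the lemmas, $(X,C)$ is the default-free optimum, so $M=m>0$. We write
$$c=\frac{C}{\delta m},\qquad D=C-\delta m,\qquad w_t=\rho V_t-\ln(\delta m_t).$$
Thus $dX=-D\,dt+\sigma X\,dB$. For any other plan $(\wt X,\wt C)$, differentiate $J$ at $\epsilon=0$ along $(1-\epsilon)C+\epsilon\wt C$. Fatou's lemma gives the usual first-order condition for logarithmic utility:
\begin{equation}\label{VI}
\E\int_0^\infty e^{-\rho t}\,\frac{\wt C_t-C_t}{C_t}\,dt\le0 .
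\end{equation}
The plan $(Z,\delta)$ shows in particular that $\int_0^\infty e^{-\rho t}\E[1/C_t]dt<\infty$.

\subsection{Bounds for the Optimal Consumption}

\begin{lemma}\label{Lsat}
We have $c_t\le re^{w_t}$, $C\le K$ and $\kappa\le m\le K$. As $t\to\infty$, $w_t\to0$ and $m_t$ converges. For each $p>\frac12$, $\E X_t^p\ge\kappa_pe^{\lambda_p(\sigma)t}$.
\end{lemma}

\begin{proof}
{\bf Step 1: consumption is bounded by a multiple of the mean.}
Let $G$ be a predictable set and $S_t=\int_0^t\I_G(v)C_vZ_{v,t}dv$. The pair $(X+S,\,C-\I_GC+\delta\E S)$ is a plan. It saves the consumption on $G$ forever and spends the additional mean-field income. By \eqref{VI} and Fubini's theorem,
$$\E\int_0^\infty\I_G(s)\Big(\delta C_s\int_s^\infty e^{-\rho t}\E[1/C_t]\,dt-e^{-\rho s}\Big)ds\le0 .$$
Since $G$ is arbitrary, the bracket is nonpositive. Jensen's inequality gives $\rho\int_s^\infty e^{-\rho(t-s)}\E[1/C_t]dt\ge e^{-\rho V_s}$. Hence $C_s\le re^{\rho V_s}$, which is $c\le re^w$.

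From time $s$ on one may use the plan $(X_sZ_{s,t},\delta m_s)$. Together with \eqref{Vup}, this gives
$$0\le w_s\le\ln r+1/r-1 .$$

{\bf Step 2: the mean is bounded above.}
We use a value-loss identity, in the manner of turnpike theory \cite{McK}. Let $\phi(x)=x-1-\ln x\ge0$. From $\dot V=\rho V-\E\ln C$ and $\dot m/m=\delta(1-\E c)$ we get
$$\dot w=\rho w-\rho\,\E\ln c-\dot m/m=\rho w+\rho\,\E\phi(c)+(r-1)\dot m/m .$$
Therefore
\begin{equation}\label{loss}
(r-1)\ln m_t+\rho\int_0^t\big(w_v+\E\phi(c_v)\big)dv=w_t-w_0 .
\end{equation}
As $r>1$, it follows that $m\le K$. Hence $C\le K$.

{\bf Step 3: the moments are bounded below.}
By \eqref{voc}, $X_t\ge Z_t(1-K\int_0^tZ_v^{-1}dv)^+$. Girsanov's theorem, with density $Z_t^pe^{-\lambda_p(\sigma)t}$, yields
$$\E X_t^p\ge e^{\lambda_p(\sigma)t}\,\E\big[((1-KI_p)^+)^p\big],\qquad I_p=\int_0^\infty e^{-\sigma B_v-(p-\frac12)\sigma^2v}dv .$$
For $p>\frac12$, the variable $2/(\sigma^2I_p)$ has the gamma law of shape $2p-1$ \cite{Duf}. So the last expectation is positive.

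Taking $p=1$ gives $m\ge\kappa$. The integral in \eqref{loss} therefore converges as $t\to\infty$. Since $w\ge0$ is integrable and $\dot w\ge-K$, we have $w_t\to0$. Then $m_t$ converges, by \eqref{loss}.
\end{proof}

\begin{lemma}\label{Lsqrt}
There is a deterministic $t_0$ such that $D_t\ge\kappa\min\{\sqrt{X_t},1\}$ for $t\ge t_0$.
\end{lemma}

\begin{proof}
Let $\chi(x)=x+1/x-2$ and $\psi=1-1/c=D/C$, so that $\psi D=\delta m\chi(c)$. Put $\beta_t=r-1-\E\chi(c_t)$. The function $\chi$ increases on $[1,\infty)$, and $r-1-\chi(r)=1-1/r>0$. By Lemma \ref{Lsat} there are $t_0$ and $\beta_*>0$ with
\begin{equation}\label{beta}
r-1-\E[\chi(c_t);c_t\ge1]\ge\beta_*,\qquad t\ge t_0 .
\end{equation}

{\bf Step 1: a second form of \eqref{VI}.}
Take a plan with $\wt X\le X$. Put $\Delta m=\wt m-m$ and $\Delta D=\wt D-D$, where $\wt D=\wt C-\delta\wt m$, and suppose that $\E|\Delta D_t|$ is bounded. Then
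$$\E\frac{\wt C-C}{C}=\frac{\Delta m}{m}\,\E\frac1c+\frac{\E\Delta D-\E[\psi\Delta D]}{\delta m}.$$
Since $\E\Delta D=-\frac{d}{dt}\Delta m$, integration by parts gives
$$\int_0^\infty e^{-\rho t}\frac{\E\Delta D}{\delta m}\,dt=\int_0^\infty e^{-\rho t}\frac{\Delta m}{m}(\E c-1-r)\,dt .$$
Thus \eqref{VI} becomes
\begin{equation}\label{VI2}
\int_0^\infty\frac{e^{-\rho t}}{m_t}\Big(\delta\beta_t\,\Delta m_t+\E[\psi_t\Delta D_t]\Big)dt\ge0 .
\end{equation}

{\bf Step 2: $D\ge0$ after $t_0$.}
Let $\wt X=X$ up to $t_0$, and $\wt X_t=Z_t\min_{t_0\le v\le t}(X_v/Z_v)$ afterwards. The path $X/Z$ is absolutely continuous with derivative $-D/Z$. Hence $0\le\wt D\le D^+$ after $t_0$, and $(\wt X,\delta\wt m+\wt D)$ is a plan.

Let $t\ge t_0$. On $\{c\ge1\}$ we have $\psi\Delta D\le0$. On $\{c<1\}$ we have $\psi\Delta D=-\delta m\chi(c)$. Since $-m\le\Delta m\le0$, \eqref{beta} shows that the bracket in \eqref{VI2} is at most
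$$\delta\beta_*\Delta m-\delta(m+\Delta m)\,\E[\chi(c);c<1]\le\delta\beta_*\Delta m .$$
So $\Delta m=0$, and $\wt X=X$. Consequently, after $t_0$ we have $D\ge0$, $\beta\ge\beta_*$ and $\kappa\le C\le K$.

{\bf Step 3: the square root.}
Let $\eta$ be predictable with values in $[0,1]$, and supported in a unit time interval inside $[t_0,\infty)$. Put $\bar\eta_t=\int_0^t\eta_vdv$ and $\wt X=(1-\bar\eta)X$. This gives a plan with $\Delta D=\eta X-\bar\eta D$. Apply \eqref{VI2} and Fubini's theorem. As $\eta$ is arbitrary,
$$\frac{e^{-\rho t}}{m_t}\psi_tX_t\ge\E\Big[\int_t^\infty\frac{e^{-\rho v}}{m_v}(\delta\beta_vX_v+\psi_vD_v)\,dv\Big|\F_t\Big],\qquad t\ge t_0 .$$
By the bounds of Step 2,
\begin{equation}\label{euler}
D_tX_t\ge\kappa\,\E\Big[\int_t^{t+1}(X_v+D_v^2)\,dv\Big|\F_t\Big].
\end{equation}
Write $x=X_t$, $h=\min\{\sqrt x,1\}$ and $Y_v=X_v/Z_{t,v}$, so $\dot Y_v=-D_v/Z_{t,v}$. Either $Y\ge x/2$ on $[t,t+h]$, or Cauchy's inequality gives $\int_t^{t+h}\dot Y^2dv\ge x^2/(4h)\ge xh/4$. In both cases $\int_t^{t+1}(Y+\dot Y^2)dv\ge xh/4$. The event that $\frac12\le Z_{t,v}\le2$ on $[t,t+1]$ is independent of $\F_t$ and has a fixed positive probability. So the right side of \eqref{euler} is at least $\kappa xh$. This proves the claim when $x>0$, and Step 2 covers $x=0$.
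\end{proof}

\subsection{Moment Exponents and Extinction}

\begin{thm}\label{Tfull}
Let $\rho>\delta$, and let $(X,C)$ be the optimal plan of Problem \ref{P} under full observation.
\begin{itemize}
\item[(i)] The moment exponents exist and are
$$\Lambda_p=\begin{cases}pa-\sigma^2/8,&0\le p\le\frac12,\\[2pt] pa+\frac12p(p-1)\sigma^2,&p\ge\frac12.\end{cases}$$
For $p>\frac12$, $e^{-\Lambda_pt}\E X_t^p$ stays between two positive constants for $t\ge T_0$. In particular, $X$ is mean square exponentially stable if and only if $2a+\sigma^2<0$.
\item[(ii)] Almost surely, $X_t=0$ and $C_t=\delta M_t$ for large $t$, while $e^{-at}M_t$ converges to a limit in $(0,\infty)$.
\end{itemize}
\end{thm}

\begin{proof}
By Lemma \ref{Lred} it suffices to treat the default-free problem. The convergence of $M$ is in Lemma \ref{Lsat}. By Lemma \ref{Lsqrt}, $X/Z$ is nonincreasing after $t_0$. Hence zero is absorbing after $t_0$, and $\E X_t^p\le K_pe^{\lambda_p(\sigma)t}$ for $p>0$. With Lemma \ref{Lsat}, this proves (i) for $p>\frac12$.

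Fix $t\ge t_0$ and let $Y_v=X_v/Z_{t,v}$. On $\{X_t\le1\}$ we have $Y\le1$, so Lemma \ref{Lsqrt} gives
$$\dot Y_v\le-\kappa\sqrt{Y_v}\,\min\{Z_{t,v}^{-1/2},Z_{t,v}^{-1}\}.$$
Let $I$ be the integral of the last minimum over $[t,t+1]$. If also $X_{t+1}>0$, then $\kappa I\le2\sqrt{X_t}$. The variable $I$ is independent of $\F_t$, and $\E[1/I]\le2$ by Jensen's inequality. Markov's inequality gives $\PP(X_{t+1}>0|\F_t)\le K\sqrt{X_t}$, a bound which is trivial on $\{X_t>1\}$. Therefore
$$\PP(X_{t+1}>0)\le K\,\E\sqrt{X_t}\le Ke^{-\sigma^2t/8}.$$
This proves (ii). It also gives the upper bound in (i) for $p\le\frac12$, because $X^p\le\I_{X>0}+\sqrt X$.

For the lower bound take $0\le p\le\frac12<q<q'$. H\"older's inequality gives
$$\liminf_{t\to\infty}\frac1t\ln\E X_t^p\ge\lambda_q(\sigma)-(q-p)\frac{\lambda_{q'}(\sigma)-\lambda_q(\sigma)}{q'-q}.$$
The right side tends to $-\sigma^2/8$ as $q,q'\downarrow\frac12$.
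\end{proof}

\begin{remark}
For $p\ge\frac12$ these are the exponents of $dX=aX\,dt+\sigma X\,dB$, which has no consumption at all. For $\delta=0$ the optimum is $u\equiv\rho$, by the proof of Proposition \ref{Pexp}(i). Thus $\Lambda_p$ jumps by $p\rho$ when $\delta$ becomes positive. The constant value of $\Lambda_p-pa$ for $p\le\frac12$ parallels the weakly subcritical regime of branching diffusions in a random environment \cite{BH}.
\end{remark}

\section{Lower Bounds under Partial Observation}

The perturbations of Section 4 are not available in $\mathcal U^{ad}$, and we do not know whether an optimal rate exists. We work with nearly optimal rates and improve them by truncation. In this section $\rho,\delta>0$ are arbitrary.

The lemmas concern the default-free problem and an $\OO$-predictable rate $u$ with gap $g$. Put
$$L_t=\E[Z_t|\OO_t],\qquad \xi_t=L_ty_t .$$
Then $L$ is an $\OO$-martingale, and $\xi_t\le\E[X_t|\OO_t]$ is the conditional mean of what remains of the initial capital.

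\subsection{Estimates for Nearly Optimal Rates}

The three lemmas of this subsection hold for every $\OO$, with constants depending only on $\rho,\delta,\sigma$.

\begin{lemma}\label{Lslow}
If $e^{\rho s}g\le1$, then $m_t\ge\kappa m_s$ for $t\in[s,s+3]$.
\end{lemma}

\begin{proof}
Switch to the rate $\rho$ at time $s$. By \eqref{rate}, the new wealth satisfies $\wt X_t\ge\delta m_se^{-\rho(t-s)}\int_s^tZ_{v,t}dv$. So by Jensen's inequality
\begin{equation}\label{switch}
\E\ln\wt X_t\ge\ln m_s+\ln(\delta(t-s))-K(t-s).
\end{equation}
Since $V_s\ge\wt V_s-1$, we get $\rho V_s\ge\ln m_s-K$. On the other hand, use $\ln C\le\ln m_s+C/m_s$ on $[s,s+3]$, together with \eqref{mean} and \eqref{Vup}. This gives
$$\rho V_s\le(1-e^{-3\rho})\ln m_s+e^{-3\rho}\ln m_{s+3}+K .$$
Hence $m_{s+3}\ge\kappa m_s$. Finally, $m_t\ge e^{-3\delta}m_{s+3}$.
\end{proof}

The next lemma replaces the bound $C\le Km$ of Section 4. Its right side does not involve the wealth on the event $A$.

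\begin{lemma}\label{Lrich}
If $A\in\OO_s$, $\PP(A)>0$ and $e^{\rho s}g\le\PP(A)$, then
$$\E[\xi_s-\xi_{s+1}|A]\le K_1m_s\ln\frac{e}{\PP(A)} .$$
\end{lemma}

\begin{proof}
Let $\pi=\PP(A)$ and $b=\E[\xi_s-\xi_{s+1};A]/m_s\le1$. We must show $b\le K\pi\ln(e/\pi)$, so we may assume $\pi\le\frac14$ and $b>3\pi$. Let $\wt u=\min\{u,\pi\}$ on $A\times(s,s+3]$, and $\wt u=u$ elsewhere. Then $\wt X\ge X$, and $\wt C\ge C$ wherever $\wt u=u$.

{\bf Step 1: the loss on $A$.}
Where $\wt u<u$, \eqref{rate} and Lemma \ref{Lslow} give $\wt C_t=\pi\wt X_t\ge\kappa\pi m_s(t-s)\min_{s\le v\le t}Z_{v,t}$. Hence, on $A\times(s,s+3]$,
$$\ln^+\frac{C_t}{\wt C_t}\le\ln^+\frac{C_t}{m_s}+\ln\frac1\pi+K+|\ln(t-s)|+\max_{s\le v\le t}|\ln Z_{v,t}| .$$
The last term is independent of $A$. Also $\E[\int_s^{s+3}C_tdt|A]\le e^{3\delta}m_s/\pi$ by \eqref{mean}. By Jensen's inequality,
$$\E\int_s^\infty\ln^+(C_t/\wt C_t)\,dt\le K\pi\ln(1/\pi).$$

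{\bf Step 2: the gain off $A$.}
For $t\in[s+1,s+3]$, \eqref{rate} gives
$$\wt X_t-X_t\ge Z_t(\wt y_t-y_t)\ge\I_AZ_t\big((1-3\pi)y_s-y_{s+1}\big).$$
Taking expectations, $\wt m_t-m_t\ge(b-3\pi)m_s\ge\epsilon m_t$, where $\epsilon=e^{-3\delta}(b-3\pi)\le1$. Therefore, on $A^c$ and for $t\in[s+2,s+3]$,
$$\wt X_t-X_t\ge\epsilon\delta\int_{s+1}^tm_v\Gamma_{v,t}\,dv=\epsilon X_t\Big(1-\exp\Big\{-\delta\int_{s+1}^t\frac{m_v}{X_v}dv\Big\}\Big).$$
The equality holds because $X_t/\Gamma_{s+1,t}$ has logarithmic derivative $\delta m_t/X_t$.

By Markov's inequality, $\int_{s+1}^{s+2}(X_v/m_v)dv\le2$ with probability at least $\frac12$. On that event $\int_{s+1}^{s+2}(m_v/X_v)dv\ge\frac12$. So on a subset of $A^c$ of probability at least $\frac14$, we have $\ln(\wt C_t/C_t)\ge\kappa\epsilon$ throughout $[s+2,s+3]$.

Combining the two steps, $\kappa(b-3\pi)-K\pi\ln(1/\pi)\le e^{\rho s}g\le\pi$. This is the required bound.
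\end{proof}

To use Lemma \ref{Lrich} we need events on which $\xi$ is large. A controller who observes continuously could prevent them, for instance by approximately reflecting $\xi$ at a barrier. That requires spending a fraction of order $\sqrt h$ in time $h$, which the next lemma excludes.

\begin{lemma}\label{Lshort}
There is $h_0>0$ such that, if $0<h\le h_0$, $A\in\OO_s$, $\PP(A)>0$ and $e^{\rho s}g\le h^2\PP(A)$, then
$$\E[1-y_{s+h}/y_s\,|A]\le Kh^{3/5}\,\E[1+(m_s/X_s)^{12}|A].$$
\end{lemma}

\begin{proof}
We count time from $s$, and restart $y$ and $Z$ from $1$ there. Let $H=h^{2/5}$ and $H'=H-H^4$. Choose $h_0$ so that $2h\le H'$, $H\le1$ and $\rho H\le\frac1{10}$. Put
$$q_t=\tfrac45(H-t),\qquad R=\frac{m_0}{X_0}\max_{0\le t\le1}Z_t^{-1}.$$
By independence, $\E[R^{12}|A]=K\E[(m_0/X_0)^{12}|A]$, and we may assume that this is finite.

Let $\wt u=\min\{u,1/q\}$ on $A\times(0,H']$, and $\wt u=u$ elsewhere. Outside this set $\wt C\ge C$, so we work on it. The process $z=1-X/\wt X$ is absolutely continuous, takes values in $[0,1]$, and starts from $0$. Since $\wt m\ge m$,
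$$\dot z=(1-z)(u-\wt u)-\delta\,\frac{m-(1-z)\wt m}{\wt X}\ge(1-z)(u-\wt u)-\frac{\delta mz}{\wt X}.$$
We have $u>0$ a.e., because $g<\infty$, and $u/\wt u=1+q(u-\wt u)$. It follows that
$$\ln\frac{\wt C}{C}\ge1-\frac{C}{\wt C}=z-q(1-z)(u-\wt u)\ge z-q\dot z-\frac{\delta qmz}{\wt X}.$$
Integration by parts gives
\begin{equation}\label{parts}
\int_0^{H'}e^{-\rho t}\ln\frac{\wt C}{C}\,dt\ge\int_0^{H'}e^{-\rho t}z\Big(\frac15-\rho q-\frac{\delta qm}{\wt X}\Big)dt-H^4 .
\end{equation}
By \eqref{rate} and \eqref{mean},
\begin{equation}\label{two}
\wt X_t\ge X_0Z_t(1-t/H)^{5/4},\qquad X_t\le X_0Z_t(y_t+KtR).
\end{equation}
For $t\le H'$, the first bound yields
$$\frac{\delta qm}{\wt X}\le KRH^{5/4}(H-t)^{-1/4}\le KRH^{1/4}\le\frac1{20}+KR^{12}H^3 .$$
Given $A$, the expectation of the left side of \eqref{parts} is at most $h^2\le H^4$, by the assumption on $g$. Therefore
$$\E\Big[\int_0^{H'}z_t\,dt\Big|A\Big]\le KH^4\,\E[1+R^{12}|A].$$
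For $t\in[h,2h]$, \eqref{two} gives $y_h\ge y_t\ge(1-z_t)(1-t/H)^{5/4}-KtR$. Hence $1-y_h\le z_t+3h/H+KhR$. Average over $t\in[h,2h]$, and note that $H^4/h=h/H=h^{3/5}$.
\end{proof}

\subsection{A Single Observation}

\begin{assumption}\label{A1}
For some $d>0$, $\OO_t$ is trivial for $t<d$, and $\E e^{\epsilon L_d}=\infty$ for all $\epsilon>0$.
\end{assumption}

Nothing is assumed about $\OO$ after $d$. The assumption holds if the first observation is $B_d+kB_d^\perp$, made at time $d$, for any noise level $k$. Indeed, $L_d$ is then lognormal and nondegenerate.

\begin{thm}\label{Tone}
Under Assumption \ref{A1}, every maximizing sequence in $\mathcal U^{ad}$ satisfies
$$\lim_{j\to\infty}\int_0^\infty e^{-at}\,\E X_t^j\,dt=\infty .$$
\end{thm}

\begin{proof}
{\bf Step 1: removal of the defaults.}
We do this for general $p\ge1$ and $\lambda\ge0$. Suppose that $\int_0^\infty e^{-\lambda t}\E[(X_t^j)^p]dt$ is bounded along a subsequence. Let $I^j$ be the same integral for the continuation after $\tau$, given $\F_\tau$. Then $\E[(X_\tau^j)^pI^j]$ is bounded. By Lemma \ref{Lred}, $\E\ln^-X_\tau^j$ is bounded and $\E g^{\circ,j}\to0$. By Markov's inequality we can fix, for each large $j$, a past for which $X^j_\tau\ge\kappa$, $I^j\le K_0$ and $g^{\circ,j}\le4\E g^{\circ,j}$. We thus obtain default-free rates with arbitrarily small gap and
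\begin{equation}\label{contra}
\int_0^\infty e^{-\lambda t}\,\E X_t^p\,dt\le K_0 .
\end{equation}

{\bf Step 2: the case $p=1$, $\lambda=0$.}
By \eqref{mean} and \eqref{contra}, $\sum_{i\ge0}m_{d+i}\le K_2:=e^{\delta d}+e^\delta K_0$. The rate is deterministic before $d$. For small $g$, Lemma \ref{Lslow} therefore gives
\begin{equation}\label{yd}
y_d=e^{-\delta d}m_d\ge\kappa_0 ,
\end{equation}
with $\kappa_0$ independent of the rate. By Assumption \ref{A1}, $\liminf_{x\to\infty}x^{-1}\ln(1/\PP(L_d\ge x))=0$. So we can fix $x$ such that $A=\{L_d\ge x\}$ satisfies
$$\kappa_0x\ge1+K_1K_2\ln(e/\PP(A)).$$
Apply Lemma \ref{Lrich} to $A$ at the times $d,d+1,\dots$ and sum. We obtain $\E[\xi_{d+i}|A]\ge1$, and hence $m_{d+i}\ge\PP(A)$, as long as $e^{\rho(d+i)}g\le\PP(A)$. For small $g$ this contradicts $\sum_im_{d+i}\le K_2$.
\end{proof}

\subsection{Delayed and Noisy Observation}

\begin{assumption}\label{A2}
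For some $d\ge0$ and $\gamma\in(0,1]$, $\OO_t$ is generated by $(W_v)_{v\le(t-d)^+}$, where $W=\gamma B+\sqrt{1-\gamma^2}\,B^\perp$.
\end{assumption}

The case $\gamma=1$ is the delayed information flow of \cite[Section 2]{GHWK}. Put $\varsigma=\gamma\sigma$. For $t\ge d$ we have $L_t=\exp\{\varsigma W_{t-d}-\varsigma^2(t-d)/2\}$, and $Z_t/L_t$ is lognormal and independent of $\OO_t$. Constants may now depend on $d$ and $\gamma$.

\begin{lemma}\label{Lclimb}
Let Assumption \ref{A2} hold, and put $\Theta_N=\kappa_0e^{\varsigma\sqrt N/4}$ with $\kappa_0$ as in \eqref{yd}. For every large integer $N$ there is $g_N>0$ such that $g\le g_N$ implies $\PP(\xi_{d+1}\ge\Theta_N)\ge10^{-N}$.
\end{lemma}

\begin{proof}
Let $h=1/N$, $s_i=d+ih$ and $A_i=\{\xi_{s_i}\ge\kappa_0e^{i\varsigma\sqrt h/4}\}$. Take $g_N=e^{-\rho(d+1)}h^210^{-N}$. We show by induction that $\PP(A_i)\ge10^{-i}$ for $i\le N$. For $i=0$ this is \eqref{yd}, whose proof applies here as well.

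Since $X_t\ge\xi_tZ_t/L_t$, we have $\E[(m_{s_i}/X_{s_i})^{12}|A_i]\le K$, uniformly in $i\le N$ and in $N$. By Lemma \ref{Lshort} and Markov's inequality, for large $N$,
$$\PP\big(y_{s_{i+1}}/y_{s_i}<e^{-\varsigma\sqrt h/4}\,\big|A_i\big)\le Kh^{1/10}\le\tfrac1{20}.$$
The event $\{W_{(i+1)h}-W_{ih}\ge\sqrt h\}$ is independent of $A_i$ and has probability greater than $\frac3{20}$. On it, $L_{s_{i+1}}/L_{s_i}\ge e^{\varsigma\sqrt h/2}$ for large $N$. Hence $\PP(A_{i+1}|A_i)\ge\frac1{10}$.
\end{proof}

\begin{thm}\label{Tdelay}
Under Assumption \ref{A2}, every maximizing sequence in $\mathcal U^{ad}$ satisfies, for all $p\ge1$,
$$\lim_{j\to\infty}\int_0^\infty\exp\Big\{-\Big(pa+\frac12p(p-1)\gamma^2\sigma^2\Big)t\Big\}\,\E[(X_t^j)^p]\,dt=\infty .$$
\end{thm}

\begin{proof}
Suppose not. Step 1 in the proof of Theorem \ref{Tone} gives default-free rates with arbitrarily small gap that satisfy \eqref{contra} with $\lambda=\lambda_p(\varsigma)$. By \eqref{mean} and Jensen's inequality, $m_t^p\le e^{p\delta}\int_{t-1}^t\E X_v^pdv$. So
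\begin{equation}\label{mup}
m_t\le Ke^{(p-1)\varsigma^2t/2},\qquad t\ge1 .
\end{equation}
We first choose a large $N$, then an arbitrary integer $I\ge1$, and finally a rate whose gap is small in terms of $N$ and $I$. The constants $K$ may depend on $K_0$ and $p$, but not on $N$ or $I$.

Let $s=d+1$, $\Theta=\Theta_N$ and $A=\{\xi_s\ge\Theta\}$. By Lemma \ref{Lclimb}, $\PP(A)\ge10^{-N}$. Define $\Q$ on $\OO_{s+I}$ by the density process $(L_t/L_s)^pe^{-\lambda(t-s)}$ with respect to $\PP(\cdot|A)$. Under $\Q$, $\ln(L_t/L_s)$ is a Brownian motion with variance parameter $\varsigma^2$ and drift $(p-\frac12)\varsigma^2$. We will show that
\begin{equation}\label{half}
\Q(y_{s+I}\ge y_s/2)\ge\tfrac12 .
\end{equation}
For $0\le i<I$ put $\Delta_i=(y_{s+i}-y_{s+i+1})/y_s\in[0,1]$ and $R_i=L_{s+i+1}/L_{s+i}$. Since $L$ is a martingale,
\begin{equation}\label{zeta}
\zeta_i:=\E[\xi_{s+i}-\xi_{s+i+1}|\OO_{s+i}]=\xi_s\,\frac{L_{s+i}}{L_s}\,\E[R_i\Delta_i|\OO_{s+i}].
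\end{equation}

{\bf Step 1: exceptional events.}
Let $x_i=10N(i+1)$, and define the $\OO_{s+i}$-measurable events
$$F_i=\{\zeta_i>K_1m_{s+i}(1+x_i)\},\qquad G_i=\{L_{s+i}/L_s<\Theta^{-1/2}e^{(p-\frac34)\varsigma^2i}\}.$$
For small $g$ we have $\PP(F_i)\le e^{-x_i}$. Otherwise Lemma \ref{Lrich} would apply to $F_i$ and contradict its definition. By Cauchy's inequality, for large $N$,
$$\Q(F_i)\le\big(10^Ne^{-x_i}e^{p^2\varsigma^2i}\big)^{1/2}\le e^{-N(i+1)} .$$
The law of the minimum of a Brownian motion with drift $\varsigma^2/4$ gives $\Q(\bigcup_iG_i)\le\Theta^{-1/4}$.

{\bf Step 2: spending outside these events.}
On $A\setminus(F_i\cup G_i)$, \eqref{mup} and \eqref{zeta} give
$$\E[R_i\Delta_i|\OO_{s+i}]\le\epsilon_i:=KN(i+1)\Theta^{-1/2}e^{-\varsigma^2i/4}.$$
On the same set, Cauchy's inequality and $\Delta_i^2\le\Delta_i$ yield
$$\E_\Q[\Delta_i|\OO_{s+i}]=e^{-\lambda}\E[R_i^p\Delta_i|\OO_{s+i}]\le\big(\epsilon_i\,\E R_i^{2p-1}\big)^{1/2}\le K\sqrt{\epsilon_i}.$$
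By Step 1 and Markov's inequality,
$$\Q\Big(\sum_{i<I}\Delta_i>\frac12\Big)\le\sum_{i\ge0}e^{-N(i+1)}+\Theta^{-1/4}+K\sqrt N\,\Theta^{-1/4}.$$
The right side does not depend on $I$, and it tends to zero as $N\to\infty$. This proves \eqref{half}.

{\bf Step 3: conclusion.}
Since $y$ is nonincreasing, for $t\in[s,s+I]$ we get
$$\E X_t^p\ge\E[\xi_t^p;A]\ge\PP(A)\,\Theta^pe^{\lambda(t-s)}\,\E_\Q[(y_t/y_s)^p]\ge\tfrac12\,10^{-N}(\Theta/2)^pe^{\lambda(t-s)} .$$
For fixed $N$ and large $I$, this contradicts \eqref{contra}.
\end{proof}

\begin{cor}\label{Cstab}
Suppose that Assumption \ref{A2} holds and $2a+\gamma^2\sigma^2\ge0$, or that Assumption \ref{A1} holds and $a\ge0$. Then, for all $\rho,\delta,K_0,\alpha>0$,
$$\sup\big\{J:\ u\in\mathcal U^{ad},\ \E X_t^2\le K_0e^{-\alpha t}\text{ for all }t\big\}<\sup_{\mathcal U^{ad}}J .$$
In particular, no optimal rate makes the wealth mean square exponentially stable.
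\end{cor}

\begin{proof}
Otherwise some maximizing sequence would satisfy the constraint. This contradicts Theorem \ref{Tdelay} with $p=2$, or Theorem \ref{Tone}.
\end{proof}

\begin{remark}[Sharpness]
Let $d=0$, $\gamma=1$ and $\rho\ge\delta$, and use normalized variables. The default-free optimal plan $(X,C)$ does not depend on $B^\perp$, since averaging over $B^\perp$ does not decrease $J$. The plans $(1-\epsilon)(X,C)+\epsilon(Z,\delta)$ have positive wealth, so they come from admissible rates. Their gaps tend to zero with $\epsilon$. Use them as the continuations of any maximizing sequence. The new sequence is still maximizing. By Theorem \ref{Tfull} and Proposition \ref{Pexp}(ii), it satisfies $\E[(X^j_t)^p]\le K_pe^{(pa+\lambda_p(\sigma))t}$ in the original variables, uniformly in $j$. So in this case the exponent in Theorem \ref{Tdelay} cannot be increased.
\end{remark}

\begin{remark}[Finite horizons]\label{Rfin}
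For $T\ge T_0+1$ let
$$J_T=\E\Big[\int_0^Te^{-\rho t}\ln C_t\,dt+\rho^{-1}e^{-\rho T}\ln X_T\Big].$$
We apply \eqref{Vup} and \eqref{switch} conditionally on $\F_\tau$. If a rate is continued by $\rho$ after $T$, then $J\ge J_T-Ke^{-\rho T}$, because $\E\ln X_T\le\E\ln M_T$. If a rate of value $J$ is switched to $\rho$ at time $T-1$, the new rate has $J_T\ge J-Ke^{-\rho T}$. Hence rates that are optimal for $J_T$ up to $o(1)$, continued by $\rho$, form a maximizing sequence as $T\to\infty$. Theorems \ref{Tone} and \ref{Tdelay} apply to them.
\end{remark}

\section{Conclusions}

In the discounted investment problem for an MMFSDE, the moment stabilization produced by the optimal feedback depends on the controller being uninformed. Under a delayed Brownian observation with correlation $\gamma>0$, the $p$-th moments of a maximizing sequence, $p\ge1$, cannot grow uniformly at a rate below $pa+\frac12p(p-1)\gamma^2\sigma^2$. This holds for every discount rate and every positive mean-field coefficient. Under full observation with $\rho>\delta$ the bound is exact, and the optimal wealth nevertheless vanishes in finite time almost surely.

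Two questions remain open: (i) whether the exponent in Theorem \ref{Tdelay} is attained when $d>0$ or $\gamma<1$; (ii) which exponents occur when the observations take only finitely many values in total, a case that Assumptions \ref{A1} and \ref{A2} exclude.

\end{document}
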